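\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\Ex}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bg}{B_{\rm bg}}

\title{Polynomial auxiliary functionals of bounded degree cannot improve the asymptotic background bound for Couette flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study upper bounds on the mean dissipation of three-dimensional plane Couette flow that can be proved with auxiliary functionals of the form $V(\|u\|_2^2,\langle\varphi_1,u\rangle,\ldots,\langle\varphi_k,u\rangle)$, where $V$ is a polynomial. The classical background method uses $V$ of degree one. We show that, as the Reynolds number $Re$ tends to infinity, polynomials of any fixed degree improve neither the scaling nor the prefactor of the background bound. The same holds for degrees of order $o(\log Re/\log\log Re)$. The modes $\varphi_i$, their number, and the coefficients of $V$ may depend arbitrarily on $Re$, and the functional inequality behind the bound may be verified exactly and only on an energy ball. The proof averages this inequality against Gaussian measures made of small eddies, which forces $V$ to depend on such eddies only through their energy.
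\end{abstract}

\section{Introduction}

Time averages along the trajectories of a differential equation can be bounded without computing any trajectory. It is enough to find an \emph{auxiliary function} of the state whose time derivative, added to the quantity of interest, is bounded pointwise \citep{CGHP}. Suitable auxiliary functions give arbitrarily sharp bounds for ordinary differential equations on compact sets \citep{TGD} and for the two-dimensional Navier--Stokes equations \citep{RT}.

Most bounds for turbulent flows come from one special choice, the energy of the deviation from a fixed field. This is the \emph{background method} of \citet{DC92,DC94}; see \citet{Ch} and \citet{FAW} for this interpretation. For plane Couette flow it bounds the mean dissipation, measured in inertial units, by a constant. The optimal constant was computed to be about $0.008553$ at large Reynolds number $Re$ \citep{PK}. The empirical logarithmic friction law predicts instead a decay like $(\log Re)^{-2}$.

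Polynomials of integrals are natural candidates to close such gaps. \citet{GC} proposed polynomials in the energy and in finitely many mode amplitudes. Quartic functionals of this kind prove global stability of two-dimensional shear flows beyond the energy threshold \citep{FGC,DCG}, and nonquadratic ones outperform the background method for the Kuramoto--Sivashinsky equation \citep{GF}. \citet{F22} showed how inequalities for polynomials of integrals can be checked using occupation measures and semidefinite programming. These works leave open what such functionals can prove at large $Re$, even if the inequalities are checked without any loss. The limitations we are aware of concern the background method itself \citep{BG,NO,TD} or quadratic functionals \citep{Ch}.

Here we answer this question for three-dimensional Couette flow. Unless their degree grows at least like $\log Re/\log\log Re$, polynomials in the energy and in any number of mode amplitudes give asymptotically the same bound as the background method. In particular, no fixed degree can prove that the dissipation tends to zero.

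The proof borrows three known ideas. The first is the duality between the background method and the variational problem of \citet{How} and \citet{Bus}, due to \citet{Ker}, together with Busse's hierarchy of eddies near a wall. The second is the generation of prescribed Reynolds stresses by fine oscillations, as in convex integration \citep{DLS}. The third is supercriticality \citep[see, e.g.,][]{Tao}: an eddy of unit energy and size $t$ turns over at rate $t^{-5/2}$, while viscosity acts on it at a rate proportional to $t^{-2}$. Our main contribution is to turn the last two ideas into an a priori estimate for the coefficients of every feasible polynomial.

\section{A class of auxiliary functionals}\label{s:class}

Let $\Omega=(\R/\mathbb Z)^2\times(0,1)$, with coordinates $(x,y,z)$, and let $\nu=1/Re$. Let $\mathcal U$ be the set of smooth divergence-free fields on $\overline\Omega$ equal to $-\frac12e_x$ at $z=0$ and to $\frac12e_x$ at $z=1$. The velocity obeys
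\[
\partial_tu+\nabla p=F(u):=\nu\Delta u-\dv(u\otimes u).
\]
Its energy and dissipation are $E(u)=\|u\|_2^2$ and $D(u)=\nu\|\nabla u\|_2^2$. A \emph{mode} is a divergence-free field in $H^1(\Omega)$ that is tangent to the walls. Given modes $\varphi_1,\ldots,\varphi_k$ and a polynomial $V$ in $k+1$ variables, set
\begin{equation}\label{e:V}
\V(u)=V\big(E(u),\langle\varphi_1,u\rangle,\ldots,\langle\varphi_k,u\rangle\big),
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the $L^2$ product. The derivative of $\V$ along smooth solutions is
\[
\dot\V(u)=2\,\partial_0V\,\langle u,F(u)\rangle+\sum_{i=1}^k\partial_iV\,\langle\varphi_i,F(u)\rangle .
\]
It has zero time average if the energy stays bounded, which leads to the following problem.

\begin{prob}[Optimal bound]\label{p:main}
Given $d\ge1$ and $\rho\in(0,\infty]$, find the infimum $B_{d,\rho}(\nu)$ of the numbers $B$ such that
\begin{equation}\label{e:ineq}
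D(u)+\dot\V(u)\le B\qquad\forall u\in\mathcal U\text{ with }E(u)\le\rho
\end{equation}
for some $k$, some modes, and some polynomial $V$ of degree at most $d$.
\end{prob}

The background method takes $\rho=\infty$ and $\V(u)=\frac\alpha2\|u-\zeta(z)e_x\|_2^2$, where $\alpha>1$, $\zeta\in H^1(0,1)$ and $\zeta(1)=-\zeta(0)=\frac12$. Let $\bg(\nu)$ be its optimal bound. Then $B_{d,\rho}\le\bg$, and $\bg(\nu)$ stays bounded as $\nu\to0$ \citep{DC92}.

\begin{thm}\label{t:main}
There are finite constants $\beta,\rho_0>0$ with the following property. If $\rho=\rho(\nu)\in[\rho_0,\infty]$ and $d=d(\nu)$ satisfies $d\log d=o(\log\frac1\nu)$, then
\[
\lim_{\nu\to0}B_{d,\rho}(\nu)=\lim_{\nu\to0}\bg(\nu)=\beta .
\]
\end{thm}

The proof has three steps. In \S\ref{s:mean} we build a mean flow whose momentum flux is almost the background bound and is carried by small eddies. In \S\ref{s:walls} we expand $\V$ around this flow and control the effect of the pressure at the walls. In \S\ref{s:gauss} we average \eqref{e:ineq} over Gaussian superpositions of eddies, first to estimate the coefficients of $\V$ and then to reach a contradiction.

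\begin{rem}
Theorem~\ref{t:main} concerns certificates, and does not assert that some solution dissipates at rate $\beta$. It does not cover functionals containing nonlinear integrals other than the energy. Our proof also fails in two dimensions, where the exponent $5/2$ above becomes $2$.
\end{rem}

We write $L(t)=\log(1/t)$ and $\Omega_t=\{t\le z\le1-t\}$. The positive constants $c,C$ are independent of $\nu$, $d$, $\V$ and all length scales. To avoid counting derivatives we use the Gevrey norms
\[
\|f\|_{p,t}=\sum_{\alpha\in\mathbb N^3}\frac{t^{|\alpha|}}{(\alpha!)^2}\|\partial^\alpha f\|_{L^p},
\]
and write $f=O_p(a;t)$ if $\|f\|_{p,ct}\le Ca$. These norms obey H\"older's inequality, and a derivative multiplies $a$ by $1/t$. By Sobolev's inequality, $f=O_1(a;t)$ implies $f=O_\infty(at^{-3};t)$ and $f=O_2(at^{-3/2};t)$, and the traces of $f$ on horizontal planes are $O_1(a/t;t)$. All cutoffs, mollifiers and partitions of unity are taken in this Gevrey class. We fix a cutoff $0\le\theta\le1$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set $\theta_t(z)=\theta(z/t)$.

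\section{Mean flows sustained by small eddies}\label{s:mean}

This section turns near-optimal fields for the dual of the background method into a measure on small eddies.

\subsection{Eddies}

An \emph{eddy of size $t$} is a field $b=\curl A$ with $A$ supported in $\Omega_t$ and $\|A\|_{1,t}\le t^{5/2}$. Let $\B_t$ be the set of these fields. Then
\begin{equation}\label{e:eddy}
b=O_1(t^{3/2};t),\quad b=O_2(1;t),\quad b=O_\infty(t^{-3/2};t),\qquad
\B_t\subset(t/s)^{5/2}\B_s\ \text{ for }s\le t .
\end{equation}
The momentum flux of a field $w$ is $r[w](z)=-\int w_xw_z\dd x\dd y$. Fix a compactly supported radial function $m_0$ on $\R^2$ with $\int(\partial_ym_0)^2=1$, and let $m=m_0(x/t,y/t)$. For functions $a_1(z),a_2(z)$, the field $w_t[a_1,a_2]=\curl(a_2m,0,a_1m)$ has $\int w_yw_z\dd x\dd y=0$ and
\begin{equation}\label{e:roll}
r[w]=a_1a_2,\qquad
\|\nabla w\|_2^2\le C\int\Big(\frac{a_1^2+a_2^2}{t^2}+a_1'^2+a_2'^2+t^2a_2''^2\Big)\dd z .
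\end{equation}

\subsection{The wall layer of the background method}

We need one direction of the duality of \citet{Ker}, and include a short proof.

\begin{lem}\label{l:dual}
If $\nu$ is small and $J'<\bg(\nu)$, there are $J_1>J'$ and finitely many smooth divergence-free fields $w_i$, vanishing on the walls, such that
\begin{equation}\label{e:HB}
\nu\sum\|\nabla w_i\|_2^2+\nu^{-1}\Big\|J_1-\sum r[w_i]\Big\|_{L^2(0,1)}^2\le J_1 .
\end{equation}
\end{lem}

\begin{proof}
The pairs $(r,q)=(\sum r[w_i],\sum\|\nabla w_i\|_2^2)$ form a convex cone. Write $\bar r=\int_0^1r$, and let $p^*$ be the supremum of $\bar r$ over this cone subject to $\nu q+\nu^{-1}\|r-\bar r\|^2\le\bar r$. This constraint is \eqref{e:HB} with $J_1=\nu+\bar r$. It therefore suffices to prove $\bg\le\nu+p^*$, and we may assume $p^*<\infty$.

For small $\nu$ the constraint holds strictly at a small multiple of a fixed field with $\bar r>0$. So there is a multiplier $\gamma\ge0$ such that, on the cone,
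\[
(1+\gamma)\bar r-\gamma\nu q-p^*\le\gamma\nu^{-1}\|r-\bar r\|^2 .
\]
Here $\gamma>0$ because $\bar r$ is unbounded. By the Hahn--Banach theorem, a continuous affine function of $r\in L^2$ lies between the two sides. Hence some $\xi\in L^2(0,1)$ with zero mean satisfies
\begin{equation}\label{e:sandwich}
(1+\gamma)\bar r-\gamma\nu q+\int\xi r+\frac{\nu}{4\gamma}\|\xi\|^2\le p^* .
\end{equation}
Take $\alpha=1+\gamma$ and $\zeta'=1+\xi/\alpha$. Write $u\in\mathcal U$ as $\tau e_x+w$, where $\tau$ is the horizontal mean of $u_x$. With $r=r[w]$ and $q=\|\nabla w\|_2^2$, integration by parts gives
\[
D+\dot\V=\nu+(1+\gamma)\bar r-\gamma\nu q+\int\xi r+\nu\int\xi(\tau'-1)-\gamma\nu\|\tau'-1\|^2 .
\]
This is at most $\nu+p^*$ by \eqref{e:sandwich}.
\end{proof}

Next we cut a finite wall layer out of these fields.

\begin{lem}\label{l:layer}
Let $0<J'<\limsup_{\nu\to0}\bg(\nu)$ and $\eta>0$. There are $h\ge1/\eta$ and finitely many fields $\hat w_i$, curls of Gevrey potentials with compact support in $\R^2\times(0,\infty)$, such that
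\[
\sum\|\nabla\hat w_i\|_2^2+\Big\|\theta_h^2-\sum r[\hat w_i]\Big\|_{L^2(0,\infty)}^2\le\frac1{2\sqrt{J'}}+C\eta .
\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{l:dual} with $\nu$ very small. Measure lengths in units of $\nu/\sqrt{J_1}$ and velocities in units of $\sqrt{J_1}$. Let an overline denote a horizontal average followed by a sum over $i$, and put $r=-\overline{w_xw_z}$. Then \eqref{e:HB} says that the integral of $\overline{|\nabla w|^2}+(1-r)^2$ across the layer is at most $J_1^{-1/2}$. After a half-turn about the $y$ axis if necessary, the lower half of the layer contributes at most $1/(2\sqrt{J'})$.

Write $w=\curl A$ with $A=\int_0^zw\times e_z$. By Hardy's inequality,
\[
\overline{|\nabla w|^2}+z^{-2}\,\overline{|\nabla A|^2}+z^{-4}\,\overline{|A|^2}
\]
has integral at most $C/\sqrt{J'}$ over the lower half. The thickness of the layer diverges as $\nu\to0$. So the integral is at most $\eta$ over some dyadic interval $[h,2h]$ with $h\ge1/\eta$. On this interval $\overline{|w|^2}\le C\eta h$ and $\overline{|A|^2}\le C\eta h^3$.

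Replace $w$ by $\curl(\theta_hA)$. This adds at most $C\eta$ to the gradient term, and the flux becomes $\theta_h^2r+s$ with $s=\theta_h\theta_h'\,\overline{A_yw_z}$. The function $s$ is supported in $[h,2h]$, and the preceding bounds give $\|s'\|_2^2\le C\eta^2h$. Add the field $w_h[a_1,a_2]$, where $a_1=-(\eta h)^{-1/2}s$ and $a_2$ is $(\eta h)^{1/2}$ times a cutoff equal to one on $[h,2h]$ and supported in $[h/2,3h]$. By \eqref{e:roll} this cancels $s$ at cost $C\eta$. The remaining flux error is $\theta_h^2(1-r)$, so the claimed inequality holds, with horizontal averages in place of integrals for the periodic fields.

Finally, extend the potentials by zero to $z<0$, which keeps them in $H^2$. Shift them slightly upwards and mollify. Multiply the periodic ones by $R^{-1}\chi(x/R,y/R)$, where $\chi$ has compact support and $\int\chi^2=1$. As $R\to\infty$, horizontal integrals converge to the previous averages. All these changes can be made to cost less than $\eta$.
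\end{proof}

\subsection{Construction of the mean flow}

Set $\ell_1=\nu^{4/9}$. The size assigned to an eddy $b$ is denoted by $t_b$.

\begin{prop}\label{p:mean}
There are absolute constants $J_0,e_0>0$ with the following property. Let $0<J<\max\{J_0,\limsup_{\nu\to0}\bg\}$. There are $\delta,c_0\in(0,1)$ and $C$, depending on $J$, such that for all small $\nu$, with $\ell_0=c_0\nu$, some $U=\tau(z)e_x\in\mathcal U$ satisfies
\begin{equation}\label{e:tau}
\nu\tau'=J\text{ outside }\Omega_{\ell_0},\qquad\tau=0\text{ on }\Omega_{C\nu},\qquad\|\tau\|_{\infty,2\ell_0}\le C .
\end{equation}
Moreover, for all $e\in[e_0,e_0+1]$ and $\bar D\in[J-\delta,J+\delta]$ there is a measure $\mu$ of mass at most $C$, carried by eddies with sizes in $[\ell_0,\ell_1]$, such that:
\begin{itemize}
\item[(a)] $E(U)+\int E(b)\dd\mu=e$ and $D(U)+\int D(b)\dd\mu=\bar D$;
\item[(b)] $F(U)-\dv\int b\otimes b\dd\mu$ is a gradient;
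\item[(c)] the pairs of eddies whose supports meet have $\mu\otimes\mu$ measure at most $C\ell_1^3$;
\item[(d)] the eddies that meet the support of $U$ have $t_b=\ell_0$.
\end{itemize}
\end{prop}

\begin{proof}
Suppose first that $J<J'<\limsup\bg$, and take $h$ and $\hat w_i$ from Lemma~\ref{l:layer}. Replace each $\hat w_i$ by two fields, itself and its mirror image in $y$, both divided by $\sqrt2$. This makes the total $yz$ stress vanish. Let $\omega$ be a bump on $[1,2]$ with unit integral, and define
\[
\hat r_{\rm out}=1-\theta_h^2-\frac\gamma H\,\omega\Big(\frac zH\Big),\qquad\hat r=\hat r_{\rm out}+\sum r[\hat w_i].
\]
Choose $\gamma$ so that $\int_0^\infty(1-\hat r)=1/(2\sqrt J)$. Then choose $H\ge\max\{h,|\gamma|\}$ so large that the term containing $\omega$ changes $\|1-\hat r\|_2^2$ by less than $\eta$.

Put $l=\nu/\sqrt J$. For $z\le\frac12$ let $\tau=-\frac12+\sqrt J\int_0^{z/l}(1-\hat r)$, and set $\tau(1-z)=-\tau(z)$. Then \eqref{e:tau} holds for small $c_0$. Place the fields $\sqrt J\,l^{-1}\hat w_i(\cdot/l)$ at the lower wall and their half-turns at the upper wall.

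The remaining flux is $J\hat r_{\rm out}(z_*/l)$, where $z_*=\min\{z,1-z\}$. Split it with a partition of unity on boundedly overlapping intervals whose lengths $t$ are comparable to $\min\{z_*/10,\ell_1\}$. Realize each piece exactly by a field $w_t[a_1,a_2]$, where $a_2$ is $\sqrt J$ times a cutoff. By \eqref{e:roll}, these fields have total dissipation at most $C(J^{3/2}/h+\nu\ell_1^{-2})$. Their total energy is at most $CJ$. Both constants are absolute.

The fields $w$ constructed so far satisfy $\nu\tau'+\sum r[w]=J$ and have zero total $yz$ stress. Together with $U$, they dissipate at most
\[
2J^{3/2}\Big(\frac1{2\sqrt{J'}}+C\eta\Big)+C\nu^{1/9}\le J-2\delta,
\]
if $\eta$, $\delta$ and $\nu$ are small. If instead $J<J_0$, use $h=1$ and no fields $\hat w_i$. The dissipation is then at most $CJ^{3/2}+o(1)$, which gives the same conclusion for small $J_0$. In both cases the total energy is at most $e_0-1$ for an absolute $e_0$.

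Now add fields $w_t[0,a_2]$, which carry no flux. A stack of them with $t=\ell_1$, filling the middle third of the layer, can be normalized to have energy $1$ and dissipation $O(\nu^{1/9})$. A single one with $t=\nu$ can be normalized to have dissipation $1$ and energy $O(\nu)$. Bounded multiples of these bring the totals to $e$ and $\bar D$.

A field of diameter comparable to $t$ in this construction equals $\sqrt m\,b$, with $b\in\B_{ct}$ and $m\le Ct$. Those meeting the support of $U$ have $t\le C\nu$, so for them we may take $b\in\B_{\ell_0}$. Define $\mu$ by spreading each mass $m$ uniformly over the horizontal translates of $b$. Then (a) and (d) hold. The field in (b) is vertical and depends only on $z$, so it is a gradient. Finally, all eddies have diameter $O(\ell_1)$, and those in a slab of thickness $O(\ell_1)$ have mass $O(\ell_1)$. This gives (c).
\end{proof}

\section{Expansion around the mean flow}\label{s:walls}

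Fix $J$ and $U$ as in Proposition~\ref{p:mean}. From now on constants may depend on $J$, and $K$ denotes any quantity bounded by $(Cd)^{Cd}$. The hypothesis on $d$ gives $K=\nu^{-o(1)}$, and $\nu$ is always assumed small.

We often use two standard facts about polynomials of degree at most $2d+1$. If such a polynomial is bounded by one on an absolutely convex set, then the symmetric multilinear forms of its homogeneous parts are bounded by $K$ on that set. If it is univariate and bounded by one on a fixed interval, then its coefficients are bounded by $K$.

\subsection{The coefficients of the functional}

Suppose, for a contradiction, that \eqref{e:ineq} holds with $B<J$. Consider $u=U+v$, where $v$ is smooth, divergence-free, and zero near the walls. By \eqref{e:tau},
\begin{equation}\label{e:balance}
\langle u,F(u)\rangle=J-D(u).
\end{equation}
After replacing $\V$ by $\V-E/2$, we therefore have
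\begin{equation}\label{e:neg}
\dot\V(U+v)<0\qquad\text{whenever }E(U+v)\le\rho_0 .
\end{equation}
Expand
\[
\V(U+v)=\sum_{m+j\le d}E(u)^m\,W_{m,j}(v^j).
\]
Here $W_{m,j}$ is a symmetric $j$-linear form built from the modes, and $v^j$ stands for $j$ copies of $v$. These forms are continuous on $L^2$ and vanish if one argument is a gradient. By \eqref{e:balance},
\begin{equation}\label{e:rate}
\dot\V(u)=2\big(J-D(u)\big)\,p(v)+g(v)[F(u)],
\end{equation}
where
\[
p(v)=\sum mE(u)^{m-1}W_{m,j}(v^j),\qquad g(v)[f]=\sum jE(u)^mW_{m,j}(v^{j-1},f).
\]

For $\ell\le\ell_0$, let $\K_\ell$ be the absolutely convex hull of the sets $\B_t$ with $\ell\le t\le\ell_1$. Let $\K=\bigcup_\ell\K_\ell$. The dependence of $\V$ on the energy alone is described by
\[
P(e)=\sum_mW_{m,0}\,e^m,\qquad M=\max_{m\ge1}|W_{m,0}|.
\]
Its dependence on the modes is measured by the least $S$ such that
\begin{equation}\label{e:S}
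|W_{m,j}(b_1,\ldots,b_{j-1},b)|\le S\,t^{1/2}L(t)^{13}
\end{equation}
for all $m\ge0$, $j\ge1$, $t\le\ell_0$, $b_i\in\K$ and $b\in\B_t$. This number is finite, since $|\langle\varphi,b\rangle|\le Ct\|\curl\varphi\|_2$ for $b\in\B_t$. The inclusion in \eqref{e:eddy} gives, for $j\ge1$ and $b_i\in\K$,
\begin{equation}\label{e:N}
|W_{m,j}(b_1,\ldots,b_j)|\le N:=C\nu^{-8/9}L(\nu)^{13}S .
\end{equation}
We set $X=S+\nu M$, so that $\nu(M+N)\le X$. Our aim is to prove $S\le K\nu M$.

Finally, $F(u)=\dv\sigma(u)$ for the symmetric stress
\[
\sigma(u)=\nu(\nabla u+\nabla u^{\mathsf T})-J(e_x\otimes e_z+e_z\otimes e_x)-u\otimes u+U\otimes U .
\]
If $v\in\K_\ell$, then $\sigma(u)$ is supported in $\Omega_\ell$ and
\begin{equation}\label{e:sizes}
u=O_2(1;\ell),\qquad u=O_\infty(\ell^{-3/2};\ell),\qquad\sigma(u)=O_1(1;\ell).
\end{equation}
The constants in \eqref{e:sizes} are absolute for small $\nu$, because $J$ is bounded and $U$ is supported in layers of thickness $O(\nu)$.

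\subsection{Exchanging eddies and stresses}

The next two lemmas convert eddies into stresses and back, with logarithmic losses. Both use the following estimate. If a periodic kernel $k$ and its gradient are bounded by multiples of $|\mathbf x|^{-2}$ and $|\mathbf x|^{-3}$, then splitting $k$ at radius $t$ gives
\begin{equation}\label{e:CZ}
\|\nabla(k*f)\|_1\le Ct\|\nabla f\|_1+CL(t)\|f\|_1 .
\end{equation}

\begin{lem}\label{l:korn}
Every $b\in\B_t$ equals $t^{5/2}L(t)\dv\sigma_b$ for a symmetric $\sigma_b=O_1(1;t)$ supported in $\Omega_t$.
\end{lem}

\begin{proof}
Write $b=\curl A$. By a partition of unity and symmetry, assume that $A$ is supported in $z\le\frac23$. As in \citet{Bog}, take the kernel $\mathbf x|\mathbf x|^{-3}\psi(\mathbf x/|\mathbf x|)$, where $\psi$ is a smooth probability density on the upper hemisphere, and cut it off at radius $\frac1{10}$. Its divergence is a Dirac mass $\delta_0$ minus a smooth function. Adding a smooth horizontal field, we obtain a periodic kernel $k$ supported in $0\le z\le\frac1{10}$ with $\dv k=\delta_0-\omega(z)$. Then
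\[
b=\sum_i\partial_i\curl(k_i*A)+\partial_z\big(e_z\times(\omega*A)\big)=\sum_i\partial_iG_i .
\]
The fields $G_i$ are divergence-free and supported in $\Omega_t$. They are $O_1(t^{5/2}L(t);t)$ by \eqref{e:CZ}. Since $\partial_iG_i=\dv(e_i\otimes G_i+G_i\otimes e_i)$, the claim follows.
\end{proof}

The converse is more delicate, because the Leray projection $\PP\dv\sigma$ slips along the walls. For a smooth field $f$ tangent to the walls, we isolate the slip in a layer of thickness $t$ by setting
\[
\Lambda_tf=\Delta\curl(\theta_t\Psi),\qquad\Psi=\tfrac16z^3\,f(x,y,0)\times e_z .
\]
Here and in the next proof, the mirror-image term at the upper wall is understood.

\begin{lem}\label{l:dec}
Let $\kappa\le s\le\ell_0$, let $\sigma=O_1(1;s)$ be a matrix field vanishing near the walls, and let $f=\PP\dv\sigma$. There are $b_t,h_t\in\B_{ct}$, indexed by $t\in2^{\mathbb Z}\kappa$, such that in $L^2$
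\[
f-\Lambda_\kappa f=\frac{CL(s)}{s^2}\sum_{t\le s}\min\{1,t/\kappa\}\,t^{-1/2}b_t,\qquad
\Lambda_\kappa f=\frac{CL(s)}{s^2}\sum_{t\le\kappa}t^{3/2}\Delta h_t .
\]
\end{lem}

\begin{proof}
We may assume $s\in2^{\mathbb Z}\kappa$. Reflect $\sigma$ as a tensor across the walls, obtaining a field of period two in $z$. Then $f=\curl A$ with $A=-\curl\Delta^{-1}\dv\sigma$, and $A=O_1(L(s);s)$ by \eqref{e:CZ}. The horizontal components of $A$ are odd, so they vanish on the walls. Subtract $\nabla(\theta_s\int_0^zA_z)$ from $A$. This preserves the estimate and gives $A=0$ and $\partial_zA=f\times e_z$ on the walls.

The trace of $\partial_zA$ is $O_1(L(s)s^{-2};s)$. Hence, for $t\le s$,
\[
(\theta_t-\theta_{t/2})\Psi=O_1\big(L(s)s^{-2}t^4;t\big).
\]
This means that $\Lambda_tf-\Lambda_{t/2}f=CL(s)s^{-2}t^{3/2}\Delta h_t$ with $h_t\in\B_{ct}$. As $t\to0$, the field $\Lambda_tf$ stays bounded and its support shrinks to the walls. The second identity follows.

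The potential $\tilde A=A-\Delta(\theta_s\Psi)$ of $f-\Lambda_sf$ is $O_1(L(s);s)$, and both $\tilde A$ and $\partial_z\tilde A$ vanish on the walls. By Taylor's formula,
\[
(\theta_t-\theta_{t/2})\tilde A=O_1\big(L(s)(t/s)^3;t\big).
\]
These pieces and $(1-\theta_s)\tilde A$ sum to $\tilde A$ in $H^1$. They give a series of the first kind for $f-\Lambda_sf$, with the smaller factor $t/s$ in place of $\min\{1,t/\kappa\}$. It remains to add $\Lambda_sf-\Lambda_\kappa f$ and to note that $t^2\Delta h_t\in C\B_{ct}$ after decreasing $c$.
\end{proof}

Inserting the first series into \eqref{e:S} gives, for $b_i\in\K$ and $\sigma$ as in the lemma,
\begin{equation}\label{e:stress}
\big|W_{m,j}\big(b_1,\ldots,b_{j-1},(I-\Lambda_\kappa)\PP\dv\sigma\big)\big|\le CSs^{-2}L(\kappa)^{15}.
\end{equation}

\subsection{The slip at the walls}

Estimate \eqref{e:S} is not enough to sum the second series in Lemma~\ref{l:dec}. Its terms are Laplacians, however, so they can be probed through the viscous term in \eqref{e:neg}.

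\begin{lem}\label{l:visc}
Let $\ell\le\ell_0$, $\kappa=\ell^{24}$, $v\in\K_\ell$ and $u=U+v$. Then
\[
|g(v)[\Lambda_\kappa\PP F(u)]|\le KX\qquad\text{and}\qquad|\dot\V(u)|\le KX\ell^{-2}L(\ell)^{15}.
\]
\end{lem}

\begin{proof}
Let $T$ be the least constant such that $|g(v)[\Delta h]|\le Tt^{-5/4}\ell^{-3}$ for all $t\le\ell\le\ell_0$, $v\in\K_\ell$ and $h\in\B_t$. It is finite because $|\langle\varphi,\Delta h\rangle|\le Ct^{-1}\|\nabla\varphi\|_2$. Put $Y=X+T$.

Let $v\in\K_\ell$, and let $\sigma$ be as in Lemma~\ref{l:dec} with $\ell\le s\le\ell_0$. The second series in that lemma gives
\begin{equation}\label{e:slip}
|g(v)[\Lambda_\kappa\PP\dv\sigma]|\le CL(\ell)\ell^{-5}\kappa^{1/4}T\le CT .
\end{equation}
Combining this with \eqref{e:stress}, and then with \eqref{e:rate} and \eqref{e:sizes}, we find
\begin{equation}\label{e:crude}
|g(v)[\dv\sigma]|\le KYs^{-2}L(\ell)^{15},\qquad|\dot\V(u)|\le KY\ell^{-2}L(\ell)^{15}.
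\end{equation}
So it suffices to prove $T\le X$.

Fix $h\in\B_t$ with $t\le\ell$, and let $\phi(\eta)=\dot\V(u+\eta h)$. If $\rho_0$ is large, \eqref{e:neg} gives $\phi\le0$ on $[-1,1]$. By \eqref{e:crude} at the scales $\ell$ and $t$,
\[
|\phi(0)|\le KY\ell^{-2}L(t)^{15},\qquad\sup_{[-1,1]}|\phi''|\le KYt^{-2}L(t)^{15}.
\]
Taylor's formula at $\eta=\pm t/\ell$ now yields
\begin{equation}\label{e:phi}
|\phi'(0)|\le KY(t\ell)^{-1}L(t)^{15}.
\end{equation}
On the other hand,
\begin{align*}
\phi'(0)={}&\nu g(v)[\Delta h]-g(v)[\dv(u\otimes h+h\otimes u)]+\partial_\eta g(v+\eta h)[F(u)]\big|_{\eta=0}\\
&+2(J-D(u))\,\partial_\eta p(v+\eta h)\big|_{\eta=0}-4\nu\langle\nabla u,\nabla h\rangle\,p(v).
\end{align*}
Each term after the first obeys the bound in \eqref{e:phi}. For the second, use \eqref{e:crude} on $\K_t$ and $u\otimes h=O_1((t/\ell)^{3/2};t)$. For the third, use \eqref{e:crude} on $\K_t$ with $s=\ell$. For the last two, use $|p|\le K(M+N)$ on $\K$. Since $\ell\le\nu$, we conclude that
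\[
|g(v)[\Delta h]|\le KY\nu^{-1}(t\ell)^{-1}L(t)^{15}\le K\nu Y\,t^{-5/4}\ell^{-3}.
\]
Thus $T\le K\nu(X+T)$, and $T\le X$ follows.
\end{proof}

\section{Lifting via Gaussian measures}\label{s:gauss}

We now average \eqref{e:neg} over random fields. The general estimate is derived in \S\ref{ss:avg}, and is applied once in \S\ref{ss:apriori} and once in \S\ref{ss:end}.

\subsection{An averaged inequality}\label{ss:avg}

Let $\ell\le\ell_0$, $v\in\K_\ell$ and $\bar u=U+v$. Let $\mu$ be a measure of mass at most $C$ on eddies with sizes in $[\ell,\ell_1]$, and let $w$ be the centred Gaussian field with covariance
\[
\Ex\,\langle w,f\rangle\langle w,f'\rangle=\int\langle b,f\rangle\langle b,f'\rangle\dd\mu(b).
\]
Almost surely, $w$ is smooth, divergence-free and supported in $\Omega_\ell$. For $u=\bar u+w$, set
\[
\bar E=\Ex E(u),\qquad\bar D=\Ex D(u),\qquad\bar\sigma=\Ex\sigma(u)=\sigma(\bar u)-\int b\otimes b\dd\mu .
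\]
We say that $\mu$ is \emph{$\varepsilon$-dilute} if there are vectors $c_b\in\R^3$ such that:
\begin{itemize}
\item[(G1)] the pairs of eddies whose supports meet have $\mu\otimes\mu$ measure at most $\varepsilon$;
\item[(G2)] $\int(\omega_b+\nu t_b^{1/2})\dd\mu\le\varepsilon$, where $\omega_b=t_b^{3/2}\|\bar u-c_b\|_{\infty,t_b}$ and the norm is taken over the support of $b$;
\item[(G3)] $|\int Q(b,c_b\cdot\nabla b)\dd\mu|\le\varepsilon\sup_bt_b^{-5/2}|Q(b,b)|$ for every continuous symmetric bilinear form $Q$ on $L^2$, the supremum being over the eddies carrying $\mu$.
\end{itemize}

\begin{lem}\label{l:avg}
Suppose that $\mu$ is $\varepsilon$-dilute with $\varepsilon\le c\,81^{-d}$, and that $\bar E\le\rho_0-1$. Let $\Pi=(I-\Lambda_\kappa)\PP$ with $\kappa=\ell^{24}$. Then
\begin{multline}\label{e:avg}
2P'(\bar E)(J-\bar D)+\sum_{m,j}j\bar E^m\,\Ex W_{m,j}\big((v+w)^{j-1},\Pi\dv\bar\sigma\big)\\
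\le K\big(\varepsilon\ell^{-2}L(\ell)^{15}X+|J-\bar D|N+X\big).
\end{multline}
\end{lem}

\begin{proof}
We use two facts \citep[Theorems 1.28 and 5.10]{Jan}. By Wick's formula, the expectation of a multilinear expression in $w$ is a sum over the pairings of its arguments, each pair being replaced by one eddy integrated against $\mu$. By hypercontractivity, a Gaussian polynomial $Z$ of degree $n$ satisfies $\|Z\|_4\le3^{n/2}\|Z\|_2$, and hence $\|Z\|_2\le3^n\|Z\|_1$.

\emph{Step 1: the sign of the mean.} Since $\int b=0$, estimates \eqref{e:eddy} give
\begin{equation}\label{e:links}
|\langle\bar u,b\rangle|+\ell^2|\langle\nabla\bar u,\nabla b\rangle|\le C\omega_b,\qquad
|\langle b,b'\rangle|+\ell^2|\langle\nabla b,\nabla b'\rangle|\le C\mathbf 1_{\{\text{supports meet}\}}.
\end{equation}
So $E(u)$ has variance at most $C\varepsilon$. By \eqref{e:neg} and Chebyshev's inequality, $Z=\dot\V(u)$ is positive with probability at most $C\varepsilon$. Therefore $\Ex Z_+\le3^{2d+1}(C\varepsilon)^{1/2}\Ex|Z|\le\frac12\Ex|Z|$, which means $\Ex Z\le0$.

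It remains to show that $\Ex Z$ differs from the left-hand side of \eqref{e:avg} by at most the right-hand side. Write $\Gamma=\ell^{-2}L(\ell)^{15}X$.

\emph{Step 2: the slip.} The polynomial $v\mapsto g(v)[\Lambda_\kappa\PP F(U+v)]$ is bounded by $KX$ on $\K_\ell$, by Lemma~\ref{l:visc}. So are its multilinear forms and, by Wick's formula, its expectation at $v+w$. We may thus replace $F(u)$ in \eqref{e:rate} by $\Pi\dv\sigma(u)$, where
\[
\sigma(u)=\sigma(\bar u)+\sigma_1(w)-w\otimes w,\qquad
\sigma_1(w)=\nu(\nabla w+\nabla w^{\mathsf T})-\bar u\otimes w-w\otimes\bar u .
\]

\emph{Step 3: the factors $E$ and $D$.} Expand the resulting expression by Wick's formula into at most $K$ terms. Each integrand is a value of one form $W_{m,j}$, multiplied by scalar factors coming from $E$ and from $J-D$. The factors from $E$ are at most $C$, and those from $J-D$ are at most $C\nu\ell^{-2}$. In the first part of \eqref{e:rate} the form is at most $M+N$. In the second it is at most $C\Gamma$ by \eqref{e:stress}, because $\sigma(\bar u)$, $\sigma_1(b)$ and $b\otimes b'$ are all $O_1(1;\ell)$.

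Suppose a scalar factor has arguments $(\bar u,b)$, or $(b,b')$ with two different integration variables. Then \eqref{e:links}, (G1) and (G2) bound the whole term by $K\varepsilon\Gamma$. The other terms add up exactly to
\[
2(J-\bar D)\sum m\bar E^{m-1}\Ex W_{m,j}\big((v+w)^j\big)+\sum j\bar E^m\,\Ex W_{m,j}\big((v+w)^{j-1},\Pi\dv\sigma(u)\big).
\]
By \eqref{e:N}, the first part is $2P'(\bar E)(J-\bar D)$ up to an error $K|J-\bar D|N$.

\emph{Step 4: the stress.} In the second part, the pairings that do not link $\sigma(u)$ to another argument give the sum in \eqref{e:avg}. Those linking $w\otimes w$ to two other arguments contain a stress $b\otimes b'$, and contribute at most $K\varepsilon\Gamma$ by (G1). The remaining ones contain
\[
\int W_{m,j}\big(\ldots,b,\Pi\dv\sigma_1(b)\big)\dd\mu(b).
\]
Here $\dv\sigma_1(b)=-c_b\cdot\nabla b+\dv\sigma'$ with $\sigma'=O_1(\omega_b+\nu t_b^{1/2};\ell)$. By \eqref{e:stress} and (G2), the stress $\sigma'$ contributes at most $K\varepsilon\Gamma$. The field $c_b\cdot\nabla b$ is divergence-free and vanishes near the walls, so it is fixed by $\Pi$. Since $|W_{m,j}(\ldots,b,b)|\le t_b^{5/2}\Gamma$ by \eqref{e:eddy} and \eqref{e:S}, condition (G3) bounds its contribution by $K\varepsilon\Gamma$ as well.
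\end{proof}

\subsection{Reduction to the energy}\label{ss:apriori}

The next result is the main estimate. Eddies of size $\lambda t$ are used to produce a prescribed force at scale $t$. They interfere with the measurement of this force only through a factor $\lambda^{5/2}\lambda^{-2}$, which is small.

\begin{prop}\label{p:apriori}
If $\rho_0$ is a sufficiently large absolute constant, then \eqref{e:neg} implies $S\le K\nu M$.
\end{prop}

\begin{proof}
Take a compactly supported Gevrey field $\curl(\chi e_z)$ with unit $L^2$ norm, and let $f_1,\ldots,f_{60}$ be its images under the rotations of the icosahedron. The matrices $R_i=\int f_i\otimes f_i$ are not scalar, and the group acts irreducibly on traceless symmetric matrices. So $\sum R_i$ is a multiple of the identity, and there are linear forms $l_i$ with $R=\sum l_i(R)R_i$ for every symmetric $R$.

Fix $t\le\ell_0$, $v\in\K_t$ and $b\in\B_t$. Write $L=L(t)$ and $\bar u=U+v$. With $\sigma_b$ from Lemma~\ref{l:korn}, the stress $R=\sigma(\bar u)\mp\sigma_b$ is $O_1(1;t)$ and is supported in $\Omega_t$. There is a function $q=O_1(1;t)$, supported in $\Omega_{t/2}$, with $q\ge\max_i|l_i(R)|$. Indeed, one can multiply each member of a partition of unity at scale $t/10$ by the supremum of $C|R|$ on its support, and apply Sobolev's inequality.

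Set $n_i=l_i(R)+q\ge0$. The number $E(\bar u)+\sum\int n_i$ is at most an absolute constant $e_1$. By adding a multiple of a fixed bump to $q$, we make it equal to any prescribed $e\in[e_1,e_1+1]$.

Let $t^{1/10}\le\lambda\le c$. Consider the fields
\[
f_{i,\mathbf y}=(\lambda t)^{-3/2}f_i\Big(\frac{\cdot-\mathbf y}{\lambda t}\Big),
\]
distributed according to $n_i(\mathbf y)\dd\mathbf y$. Up to a constant factor, which we absorb in the measure, they are eddies of size $\ell=c\lambda t$. The resulting $\mu$ has $\bar E=e$ and $|J-\bar D|\le C\nu(\lambda t)^{-2}$. Its mean stress is a mollification of $\sum n_iR_i$ at scale $\lambda t$, so
\begin{equation}\label{e:mean-stress}
\bar\sigma=\pm\sigma_b-q\sum R_i+O_1(\lambda;t).
\end{equation}

We claim that $\mu$ is $C\lambda^{5/2}$-dilute, with the vector $\bar u(\mathbf y)$ assigned to $f_{i,\mathbf y}$. For (G1), the measure of overlapping pairs is at most $C\lambda^3$ because $\|n_i\|_\infty\le Ct^{-3}$. For (G2), use $\bar u=O_\infty(t^{-3/2};t)$ and $\lambda\ge t^{1/10}$. For (G3), integrate by parts in $\mathbf y$:
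\[
\int n_i\,Q\big(f_{i,\mathbf y},\bar u(\mathbf y)\cdot\nabla f_{i,\mathbf y}\big)\dd\mathbf y
=\frac12\int(\bar u\cdot\nabla n_i)\,Q(f_{i,\mathbf y},f_{i,\mathbf y})\dd\mathbf y .
\]
Since $\|\bar u\cdot\nabla n_i\|_1\le Ct^{-5/2}$, the claim follows.

Lemma~\ref{l:avg} applies if $\rho_0\ge e_1+2$ and $\lambda\le c\,81^{-d}$. The middle term of \eqref{e:mean-stress} is scalar, so $\Pi\dv$ annihilates it. The last term contributes at most $K\lambda St^{-2}L^{15}$ by \eqref{e:stress}. For the first we have $\Pi\dv\sigma_b=t^{-5/2}L^{-1}b$, and
\[
\big|\Ex W_{m,j}((v+w)^{j-1},b)-W_{m,j}(v^{j-1},b)\big|\le KS(\lambda t)^{1/2}L^{13}.
\]
This holds because every term of the difference has an eddy of size $c\lambda t$ among its arguments, and by symmetry we may put that eddy last in \eqref{e:S}. Using \eqref{e:avg} with both signs, we obtain
\[
\Big|\sum_{m,j}je^mW_{m,j}(v^{j-1},b)\Big|\le Kt^{1/2}\big(\lambda^{1/2}L^{16}X+\lambda^{-2}L\,\nu(M+N)\big).
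\]

This holds for all $e\in[e_1,e_1+1]$ and $v\in\K_t$. Extracting coefficients and polarizing, we get the same bound for each $|W_{m,j}(b_1,\ldots,b_{j-1},b)|$ with $b_i\in\K_t$. The new constant $K_1$ is still of the form $(Cd)^{Cd}$, and does not depend on $\lambda$ or $t$. Enlarging it if necessary, we may choose $\lambda=(2K_1)^{-2}L^{-6}$. This is at least $t^{1/10}$ because $t\le\nu$ and $K_1=\nu^{-o(1)}$. The bound becomes
\[
t^{1/2}L^{13}\big(\tfrac12X+16K_1^5\,\nu(M+N)\big).
\]
The function $t^{1/2}L(t)^{13}$ increases on $(0,\ell_0]$, so in \eqref{e:S} it suffices to consider eddies of which the last is the smallest. Hence
\[
S\le\tfrac12S+K\nu M+K\nu^{1/9}L(\nu)^{13}S .
\]
Since $S$ is finite, the result follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{ss:end}

Take $\rho_0\ge e_0+2$. Apply Lemma~\ref{l:avg} with $v=0$, $\ell=\ell_0$ and the measures of Proposition~\ref{p:mean}. With $c_b=0$, parts (c) and (d) show that they are $\varepsilon$-dilute for
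\[
\varepsilon=C\big(\ell_1^3+\nu^{3/2}+\nu\ell_1^{1/2}\big)\le C\nu^{11/9}.
\]
Part (b) gives $\Pi\dv\bar\sigma=0$. By Proposition~\ref{p:apriori} and \eqref{e:N}, we have $X\le K\nu M$ and $N\le K\nu^{1/9}L(\nu)^{13}M$. Choosing $\bar D=J\pm\delta$ in \eqref{e:avg} therefore yields
\[
|P'(e)|\le K\nu^{1/10}M\qquad\forall e\in[e_0,e_0+1].
\]
It follows that $M\le K\nu^{1/10}M$, so $M=0$. Then $X=0$, and Lemma~\ref{l:visc} gives $\dot\V(U)=0$. This contradicts \eqref{e:neg}.

Thus $B_{d,\rho}(\nu)\ge J$ for all small $\nu$. Since $J$ was arbitrary in the range of Proposition~\ref{p:mean},
\[
\liminf_{\nu\to0}B_{d,\rho}(\nu)\ge\max\Big\{J_0,\ \limsup_{\nu\to0}\bg(\nu)\Big\}.
\]
As $B_{d,\rho}\le\bg$ and $\bg$ is bounded, both converge to the same limit $\beta\in[J_0,\infty)$. \qed

\section{Examples}

We conclude with the consequences for two existing approaches.

\subsection{Quartic functionals and the friction law}

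The functionals of \citet{FGC} and \citet{DCG} are quartic polynomials in the mode amplitudes and in the norm of the unresolved velocity, and they are even in that norm. They have the form \eqref{e:V} with $d\le4$. For three-dimensional Couette flow, the best dissipation bound within this ansatz therefore tends to $\beta$, however many modes are used.

More generally, suppose that functionals \eqref{e:V} of degree $d(Re)$ satisfy \eqref{e:ineq} with $\rho\ge\rho_0$ and $B\le\beta-\eta$ for all large $Re$, where $\eta>0$ is fixed. Applying Theorem~\ref{t:main} along subsequences gives
\[
d(Re)\ge c\,\frac{\log Re}{\log\log Re}
\]
for some $c>0$ and all large $Re$. This applies in particular to any proof of the logarithmic friction law as an upper bound by this method.

\subsection{Verification with occupation measures}

The method of \citet{F22} writes each integral as a linear function of the moments of occupation and boundary measures, and imposes the resulting polynomial inequality on a convex set of moment vectors. With this kind of verification, raising the degree does not help either. Write $I=(E,\langle\varphi_1,\cdot\rangle,\ldots,\langle\varphi_k,\cdot\rangle)$, and let $\dot I$ be its derivative along solutions.

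\begin{prop}
For every $J<\beta$ the following holds when $\nu$ is small. Let $V$ be any differentiable function, let the modes be arbitrary, and let $\mathcal C$ be a convex set containing $(I(u),\dot I(u),D(u))$ for all $u\in\mathcal U$. If $q+\nabla V(\xi)\cdot\eta\le B$ for all $(\xi,\eta,q)\in\mathcal C$, then $B\ge J$.
\end{prop}

\begin{proof}
We may assume $J>0$. Let $u=U+w$, where $w$ is the Gaussian field of a measure from Proposition~\ref{p:mean} with $\bar D=J$. Part (b) and \eqref{e:balance} give $\Ex\dot I(u)=0$. A convex set in finite dimensions contains the mean of every integrable random vector with values in it. So $(\Ex I(u),0,J)\in\mathcal C$, and $B\ge J$.
\end{proof}

\end{document}
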